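# A Goldstone theorem for the metastable states of spherical spin-glasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the TAP states of finite mixtures of spherical $p$-spin models, in zero field and at low temperature, for typical disorder. States with a gapped Hessian can dominate an exponentially large count at a given free energy only if the supersymmetric Ward identities have an admissible solution there. In the fully replica-symmetry-breaking models whose covariance $\xi$ has concave $(\xi'')^{-1/2}$ there is no such solution, so marginal states dominate at every free energy of positive complexity. Under explicit conditions on the mixture and its Parisi measure, we decide whether a phase of stable states exists next to equilibrium. In the weakly perturbed $p$-spin model below its dynamical temperature, we prove that a stable phase coexists with a phase whose states have exactly one zero mode.

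---

The metastable states of a mean-field spin-glass come in two kinds. Some are minima of the Thouless-Anderson-Palmer (TAP) free energy whose Hessian has a gap, and these survive a small change of the couplings. Others are marginal: an eigenvalue of the Hessian vanishes in the thermodynamic limit. In the physics literature the two kinds are told apart by the Becchi-Rouet-Stora-Tyutin supersymmetry of the action which counts the states. Its Ward identities express the conservation of states under perturbations [1], and their violation comes with a zero mode [2–4].

Annibale, Gualdi and Cavagna [5] found both kinds in a perturbed $p$-spin spherical model, by an annealed calculation with a signed determinant. Drawing also on [6], they proposed a general picture. Stable, supersymmetric states occupy a window of free energies of width $\Delta$ above equilibrium, and marginal states take over beyond it. One-step replica symmetry breaking should correspond to $\Delta>0$, and full replica symmetry breaking (FRSB) to $\Delta=0$. The last claim concerns free energies where annealed counts are not expected to be exact. It is supported by replica calculations, most recently for the Sherrington-Kirkpatrick model [7]. See [8] for the replica count in spherical models.

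Rigorous work has reached three regimes. Critical points of spherical models have been counted in expectation [9], and for typical samples when two moments match [10–12]. Sellke [13] related the marginality of near-ground states to FRSB at zero temperature. Boursier [14] and Pei [15] connected supersymmetric states of Ising models with annealed counts and upper deviations of the free energy. We know of no earlier theorem on the stability of the dominant excited states where the annealed count fails.

In this paper we derive the Ward identities for the quenched count, assuming only that stable states dominate it (Theorem 1). No formula for the complexity and no replica ansatz is needed. Where the identities cannot be solved, the dominant states must have a zero mode. This happens at all free energies if $(\xi'')^{-1/2}$ is concave (Theorem 2). We then show that in every non-pure model almost all states have exactly one zero mode, and we prove the coexistence predicted in [5] for weak perturbations (Theorem 3). Finally, we prove $\Delta=0$ when the Parisi measure has a regular continuous part ending at the last zero of Plefka's parameter, and $\Delta>0$ for even models when its support extends beyond that zero (Theorem 4).

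A remark on signs is needed first. We work with $F=-\beta f_{TAP}$. States are therefore local *maxima*, and a high *level* $f=F(m)$ means a low free energy. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$. The letters $c,C$ denote positive constants independent of $N$.

The model is specified by a polynomial $\xi(t)=\sum_{p\ge2}\gamma_p^2t^p$, into which the temperature is absorbed. For $m$ in the unit ball of $\mathbb R^N$ let $\Psi(m)=(\gamma_pm^{\otimes p})_p$. Let $g$ be a standard Gaussian vector in the corresponding sum of spaces of symmetric tensors, and set

$$H(m)=N^{-1/2}\langle g,\Psi(m)\rangle,\qquad \mathbb E\,H(m)H(m')=\xi(m\cdot m')/N. \tag{1}$$

The Boltzmann weight on the unit sphere is $e^{NH}$. With $q=|m|^2$, the TAP functional is

$$F(m)=H(m)+G(q),\qquad G(q)=\tfrac12\log(1-q)+\tfrac12\int_q^1(1-t)\xi''(t)\,dt. \tag{2}$$

Put $\chi=1-q$ and $\mu=-2G'=1/\chi+\chi\xi''(q)$. Then

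$$\nabla F=\nabla H-\mu m,\qquad A(m):=-\nabla^2F=\mu I-\nabla^2H+2\mu' mm^{T}. \tag{3}$$

Plefka's parameter is $x(q)=1-\chi^2\xi''(q)$. Throughout, *low temperature* means that $x$ is negative somewhere in $(0,1)$, and $q_c$ is the largest zero of $x$ in that interval.

Let $\lambda_1\le\lambda_2\le\dots$ be the eigenvalues of $A(m)$. A *state* is a critical point of $F$ with $q>q_c$ and $\lambda_1\ge0$. It is *$\delta$-stable* if $\lambda_1\ge\delta$. We write $\mathcal N(J)$ and $\mathcal N_\delta(J)$ for the numbers of states and of $\delta$-stable states with level in $J$, and $J^\eta$ for the $\eta$-neighbourhood of $J$.

We call a closed interval $I$ of levels *marginal* if for every $\delta>0$ there is $c>0$ such that, for all closed intervals $J\subset I$ and all $\eta>0$, w.h.p.

$$\mathcal N_\delta(J)\le e^{\eta N}+e^{-cN}\mathcal N(J^\eta). \tag{4}$$

To interpret this, let the quenched complexity $\overline\Sigma_\delta(f)$ be the infimum of the $a\ge0$ such that, for some $\eta>0$, w.h.p. $\mathcal N_\delta([f-\eta,f+\eta])\le e^{aN}$. In the interior of a marginal interval, $\overline\Sigma_\delta(f)\le\max\{0,\overline\Sigma_0(f)-c\}$. So wherever the complexity is positive, imposing any gap strictly lowers it.

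Call a function *admissible* if it is continuous, positive, non-increasing and concave, and define

$$P_{a,b}(\psi)=\frac12\int_a^b\Big(\xi''\psi+\frac1\psi\Big),\qquad \mathcal E(a,b)=\inf_{\psi\text{ admissible}}P_{a,b}(\psi). \tag{5}$$

By the zero-temperature Crisanti-Sommers formula [16], $\mathcal E(a,b)$ is the limiting maximum on the unit sphere of the model with covariance $\xi(a+(b-a)t)-\xi(a)-\xi'(a)(b-a)t$. In particular it is continuous in $(a,b)$.

Let $0\le r<q<1$, $q>q_c$ and $u>0$. Put $\phi(t)=1-q+u(q-t)$ and $U=\int_r^q\xi''\phi$. We call $(r,q,u)$ a *Ward triple* if

$$\int_r^q(\xi''-\phi^{-2})=0,\qquad \int_0^r(\xi''-\phi^{-2})\ge0,\qquad U\le\mathcal E(r,q). \tag{6}$$

We call $f$ a *Ward level* if, for some Ward triple,

$$|f-G(q)-U|\le\mathcal E(0,r). \tag{7}$$

Here $u$ is conjugate to the level, $r$ is the overlap of distinct states in one cluster, and $U$ is the energy gained between the centre of the cluster and its states. We shall see that at $r=0$ the first equation in (6) is the usual Ward identity between the bosonic and fermionic propagators.

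**Theorem 1.** *A closed interval which contains no Ward level is marginal.*

The proof uses two lemmas. Part (c) of the first is Subag's many-replica concentration argument [17].

**Lemma 1.** *There are $L<\infty$ and $\varepsilon_n\to0$ such that the following hold w.h.p.*

*(a) The derivatives of $H$ of order at most three have operator norm at most $L$ on the unit ball.*

*(b) Uniformly on the ball, the spectral measure of $\nabla^2H(m)$ is within $o(1)$, in bounded-Lipschitz distance, of the semicircle law of variance $\xi''(|m|^2)$.*

*(c) For fixed $n$, for all $r\le q\le1$ and all mutually orthogonal $a,y^1,\dots,y^n$ with $|a|^2=r$ and $|y^l|^2=q-r$,*

$$|H(a)|\le\mathcal E(0,r)+o(1),\qquad \frac1n\sum_{l}H(a+y^l)-H(a)\le\mathcal E(r,q)+\varepsilon_n. \tag{8}$$

*Proof.* Part (a) is the standard bound on the norm of a Gaussian tensor.

For fixed $m$, the restriction of $\nabla^2H(m)$ to $m^\perp$ is a GOE matrix with off-diagonal variance $\xi''(|m|^2)/N$. A fixed deviation of its spectral measure has probability at most $e^{-cN^2}$ [18]. A net and (a) give (b).

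The first bound in (8) follows from (5) at finitely many radii and from (a). For the second, fix $a$ and $q$ and maximize its left side over the $y^l$. On the relevant sphere of $a^\perp$, the field $H(a+y)-H(a)-\nabla H(a)\cdot y$ has the covariance given after (5). Also $|n^{-1}\sum y^l|\le n^{-1/2}$. The maximum therefore has mean at most $\mathcal E(r,q)+Cn^{-1/2}+o(1)$.

The $n$ increments $H(a+y^l)-H(a)$ are independent, so the maximum is sub-Gaussian with variance $C/(nN)$. Take $1/n$-nets for the direction of $a$ and for the two lengths. A union bound over these $(Cn)^{N+2}$ points costs $C\sqrt{(\log 2n)/n}$. A small rotation and (a) extend the bound to all configurations. ∎

For a state, put $s(m)=\min\{\lambda_1(m),\,|m|^2-q_c\}$.

**Lemma 2.** *Assume the bound (a), with any fixed $L$, and let $\delta>0$. A state with $s\ge\delta$ is at distance at least $c$ from every other critical point, so there are at most $e^{CN}$ such states. They continue smoothly and injectively to states for the couplings $g'$, whenever $|g'-g|\le c\sqrt N$. The quantities $m$, $F(m)$ and $s(m)$ change by at most $C|g'-g|/\sqrt N$, and*

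$$\partial_gm=N^{-1/2}A^{-1}D\Psi(m)^T,\qquad \partial_g[F(m)]=N^{-1/2}\Psi(m). \tag{9}$$

*Proof.* A critical point has $\mu\sqrt q\le L$, so $q$ stays away from $1$ and $F$ has bounded third derivatives nearby. Hence $F$ is $\delta/2$-strongly concave in a ball of fixed radius about the state. Replacing $g$ by $g'$ changes the derivatives of $H$ by at most $C|g'-g|/\sqrt N$. The claims follow from strong concavity and the implicit function theorem. ∎

Part (b) has two further consequences. A $\delta$-stable state has $\mu-2\sqrt{\xi''}\ge\delta-o(1)$. Since $\mu-2\sqrt{\xi''}$ vanishes at $q_c$, such a state has $s\ge4\delta_1$ for some $\delta_1=\delta_1(\delta)>0$. Moreover, uniformly over states with $s$ bounded below,

$$N^{-1}\operatorname{Tr}A^{-1}=\chi+o(1). \tag{10}$$

Indeed, the Stieltjes transform of the semicircle at $\mu$ is the smaller root of $\xi''z^2-\mu z+1=0$. The roots are $\chi$ and $1/(\chi\xi'')$, and $x>0$ selects the first.

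*Proof of Theorem 1.* Suppose that $I$ is not marginal. Then there is $\delta>0$ with the following property. For every $\varepsilon\in(0,1)$ there are $J\subset I$ and $\eta\in(0,\varepsilon]$ such that

$$\mathcal N_\delta(J)>e^{\eta N}+e^{-\varepsilon N}\mathcal N(J^\eta)$$

with probability bounded below along a sequence of $N$. Let $\mathcal A$ be this event, intersected with those of Lemma 1 for $n$ up to a slowly growing bound. In this proof the constants $c,C,C_n$ do not depend on $\varepsilon,J,\eta$, and $o(1)$ refers to $N\to\infty$ with everything else fixed.

*Step 1. A measure on the stable states.* Let $\rho(g)=(1-\operatorname{dist}(g,\mathcal A))_+$. Where $\rho>0$, Lemma 1 holds with $o(1)$ changes. Define

$$h(m)=\min\{1,(s(m)/\delta_1-1)_+\},\qquad \Theta(f)=-K\operatorname{dist}(f,J)^2.$$

Give each state the weight $w=h^{\varepsilon N}e^{N\Theta(F)}$, and put $Z=\sum w$ and $\pi=w/Z$. By Lemma 2 we can choose $K=K(\eta)$ so that the sum of $e^{N\Theta(F)}$ over states with $h>0$ and $F\notin J^{\eta/2}$ is at most $1$.

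If $\rho(g)>0$, pick $g_0\in\mathcal A$ within distance $1$, and let $M>e^{\eta N}$ be the value of $\mathcal N_\delta(J)$ at $g_0$. Continuing these $M$ states to $g$ gives $Z\ge e^{-CK}M$. Continuing in the other direction shows that at most $e^{\varepsilon N}M$ states at $g$ have $h>0$ and $F\in J^{\eta/2}$. Hence, for large $N$,

$$\max\pi\le e^{CK-\eta N},\qquad \pi(F\notin J^{\eta/2})=o(1),\qquad \sum\frac\pi h\le\Big(\sum\pi h^{-\varepsilon N}\Big)^{1/(\varepsilon N)}\le3, \tag{11}$$

where the sums run over $h>0$. The last bound is where the domination by stable states is used.

*Step 2. Selecting a cluster.* We use a weak Gaussian observation, as in [19]. Sample $g$ from the Gaussian law reweighted by $\rho/\mathbb E\rho$. Given $g$, draw $m^0,m^1$ independently from $\pi$. Put $X(m)=(m,|m|^2,F(m))$ and let $Y$ be $\sqrt\tau X(m^1)$ plus a standard Gaussian vector, with density $p(Y|m^1)$. Draw $m^2,m^3,\dots$ independently from the posterior law of $m^1$ given $(g,Y)$. Denote the whole expectation by $\mathbf E$. Given $(g,Y)$, the states $m^1,m^2,\dots$ are i.i.d. and independent of $m^0$.

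The posterior covariance $\mathsf C$ of $X$ satisfies $\frac{d}{d\tau}\mathbf E\operatorname{Tr}\mathsf C=-\mathbf E\operatorname{Tr}\mathsf C^2$ [19], and $\operatorname{Tr}\mathsf C\le C$. We can therefore fix $\tau\le\sqrt N$ with $\mathbf E\operatorname{Tr}\mathsf C^2\le C/\sqrt N$.

Write $f=F(m^1)$, $q=|m^1|^2$, $r=m^1\cdot m^2$, $u_l=\Theta'(F(m^l))$ and $u=u_1$. For distinct $l,l'\ge1$, up to errors tending to zero in probability,

$$F(m^l)=f,\quad u_l=u,\quad |m^l|^2=q,\quad m^l\cdot m^{l'}=r\ge0,\quad m^0\cdot m^l=m^0\cdot m^1. \tag{12}$$

By Jensen's inequality, the marginal density of $Y$ given $g$ satisfies $1/p(Y)\le\sum_{m'}\pi(m')/p(Y|m')$. Also $\int p(Y|m)^2/p(Y|m')\,dY=e^{\tau|X(m)-X(m')|^2}$. So $m^1=m^2$ has conditional probability at most $e^{C\tau}\max\pi=o(1)$. By Lemma 2, $q-r\ge c$ with probability tending to one.

*Step 3. Integration by parts.* Consider an observable $O=N^{-1/2}\langle g,V(m^1,\dots,m^n)\rangle$, where $|V|\le C_n$ and

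$$\langle V,\Psi(y)\rangle=k(y\cdot m^1,\dots,y\cdot m^n)$$

for a fixed polynomial $k$. Put $R_l=(m^l\cdot m^1,\dots,m^l\cdot m^n)$. Let $T$ be a bounded Lipschitz function of $O$ and of the levels and overlaps of $m^1,\dots,m^n$. We claim that

$$\Big|\mathbf E\,T\Big[O-\sum_{l=1}^n\big(\chi\,\partial_lk(R_l)+u_lk(R_l)\big)+(n-1)u_{n+1}k(R_{n+1})+u_0k(R_0)\Big]\Big|\le C_n\varepsilon\|T\|_\infty+o(1). \tag{13}$$

Given $g$, the density of $(m^1,\dots,m^n,Y)$ is

$$\frac{\prod_{l=1}^nw(m^l)p(Y|m^l)}{Z\,Z_Y^{\,n-1}},\qquad Z_Y=\sum_mw(m)p(Y|m).$$

A state has zero weight before it can degenerate. So $\rho$ times the sum over states of this density times $TV$ is Lipschitz in $g$, and we may integrate by parts. The derivative produces five kinds of terms.

1. The gradients of $\rho$ and $T$ are bounded. They contribute $O(N^{-1/2})$.

2. The gradient of $\log p(Y|m)$ has mean norm at most $C\sqrt\tau$, by (9). It contributes $O(\sqrt{\tau/N})$.

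3. The gradient of $\log h^{\varepsilon N}$ has norm at most $C\varepsilon\sqrt N/h$. Every replica has marginal law $\pi$, so by (11) these terms contribute at most $C_n\varepsilon\|T\|_\infty$.

4. The gradient of $N\Theta(F(m^l))$ is $\sqrt N u_l\Psi(m^l)$. This gives the terms of (13) containing $u_l$. Those with $l=n+1$ and $l=0$ come from $Z_Y$ and $Z$.

5. The divergence of $V$ gives $N^{-1}\sum_l\operatorname{Tr}[A(m^l)^{-1}D\Psi(m^l)^TD_lV]$. Here $D\Psi(m^l)^TD_lV$ is the mixed derivative of $k(y\cdot m^1,\dots,y\cdot m^n)$ in $y$ and $m^l$, taken at $y=m^l$. It equals $\partial_lk(R_l)I$ plus a matrix of bounded rank and norm. By (10) and (12) we obtain $\sum_l\chi\,\partial_lk(R_l)+o(1)$.

This proves (13).

*Step 4. Three identities.* Let $\bar m=n^{-1}\sum_{l=1}^nm^l$ and $e_n=n^{-1}\sum_{l=1}^nH(m^l)-H(\bar m)$. Pass to a subsequential limit in law, as $N\to\infty$, of $(f,q,r,u,(e_n)_{n\ge2})$. If $k$ vanishes on the diagonal, then by (12) the last two terms of (13) disappear, and we may let $T$ approximate the sign of the bracket.

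First take $k=\xi'(t_1)(t_1-t_2)$. By the TAP equation, $O=\nabla H(m^1)\cdot(m^1-m^2)=\mu(q-r)$. We get

$$\mathbf E\Big|\frac{q-r}\chi-\big(\xi'(q)-\xi'(r)\big)\big(\chi+u(q-r)\big)\Big|\le C\varepsilon. \tag{14}$$

Since $q-r\ge c$, this implies $\mathbf E(|u|-C_0)_+\le C\varepsilon$ for a constant $C_0$.

Next take $k=n^{-1}\sum\xi(t_l)-\xi(n^{-1}\sum t_l)$, so that $O=e_n$. With $r_n=r+(q-r)/n$,

$$\mathbf E\Big|e_n-\chi\big(\xi'(q)-\xi'(r_n)\big)-u\big(\xi(q)+(n-1)\xi(r)-n\xi(r_n)\big)\Big|\le C_n\varepsilon. \tag{15}$$

Finally take $n=1$ and $k=t\xi'(t)$, so that $O=\mu q$. Let $T_l$ be $u_l$ truncated to $[-C_0,C_0]$, and use $T=T_1$. Replacing $u_0$ by $T_0$ costs $C\varepsilon$. We have $\mathbf E\,T_0T_1k(m^0\cdot m^1)\ge0$, because $m^0,m^1$ are i.i.d. given $g$ and $k$ has non-negative coefficients. Hence

$$\mathbf E\,T_1\big[q/\chi-\xi'(q)(\chi+uq)\big]\le C\varepsilon. \tag{16}$$

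By (12), the states $m^1,\dots,m^n$ are within $o(1)$ of a configuration $a+y^l$ as in Lemma 1(c), and $|\bar m-a|\le n^{-1/2}+o(1)$. In the limit law we thus also have, with $\varepsilon_n'\to0$,

$$e_n\le\mathcal E(r,q)+\varepsilon_n',\qquad |f-G(q)-e_n|\le\mathcal E(0,r)+\varepsilon_n'. \tag{17}$$

*Step 5. Conclusion.* Let $\varepsilon\to0$ along a sequence. By (14) the variable $u$ is uniformly integrable, so we may take another limit in law. In this limit $f\in I$, $q\ge q_c+\delta_1$, $q-r\ge c$ and $|u|\le C_0$. The relations (14)–(16) hold with $\varepsilon=0$, and (17) persists.

Since $\xi'(q)-\xi'(r)\le(q-r)\xi''(q)<(q-r)/\chi^2$, equation (14) forces $u>0$. It is then the first condition of (6), because $\int_r^q\phi^{-2}=(q-r)/(\chi\phi(r))$. By (15), $e_n\to U$ as $n\to\infty$. So (17) gives the third condition of (6), and (7).

By (16) and $u>0$, with positive probability $\xi'(q)\ge q/(\chi\phi(0))=\int_0^q\phi^{-2}$. Given the first condition of (6), this is the second. Thus $I$ contains a Ward level. ∎

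We now ask when Ward triples exist. For $r=0$, the equation in (6) and condition (7) have the single solution

$$u_s(q)=\frac1{\chi\xi'(q)}-\frac\chi q,\qquad f_s(q)=G(q)+\chi\xi'(q)+u_s(q)\xi(q). \tag{18}$$

**Theorem 2.** *(i) If $(\xi'')^{-1/2}$ is concave on $(0,1)$, the whole real line is marginal.*

*(ii) If $(\xi'')^{-1/2}$ is convex on $(0,1)$, every closed interval disjoint from $f_s((q_c,1))$ is marginal.*

Apart from the quadratic model, (i) is the standard class of FRSB spherical models, whose Parisi measure has support $[0,q_c]$ [20]. An example is $\xi=at^2+bt^4$ with $a>1/2$ and $0<b\le a/12$. Class (ii) contains all $3+4$ models.

*Proof.* Let $(r,q,u)$ be a Ward triple and $D=\xi''-\phi^{-2}$, so that $D(q)<0$. Since $U\le\mathcal E(r,q)\le P_{r,q}(\phi)$, we have $\int_r^qD\phi\le0$.

This excludes the sign pattern in which $D\ge0$ on $(r,t_0)$ and $D<0$ on $(t_0,q]$, for some $t_0\in[r,q)$. Indeed, that pattern would give $\int_r^qD\phi=\int_r^qD\,(\phi-\phi(t_0))>0$.

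Now $D<0$ exactly where $(\xi'')^{-1/2}>\phi$. If $(\xi'')^{-1/2}$ is concave on $(r,q]$, the set where this holds is an interval containing $q$, which is the excluded pattern. Therefore

$$(\xi'')^{-1/2}\text{ is not concave on }(r,q]\text{ for any Ward triple.} \tag{19}$$

With Theorem 1 this proves (i).

In case (ii), the set $\{t\in(0,q]:D\ge0\}$ is an interval which meets $(r,q)$. If $r>0$, it cannot contain $r$, again because of the excluded pattern. So $D<0$ on $(0,r]$, contrary to the second condition of (6). Hence $r=0$, and (18) applies. ∎

To see the two kinds of states explicitly, and to check that there are states to count, we turn to the range of levels where the complexity can be computed. Suppose that $\xi$ is not a monomial. With all functions evaluated at $q$, set

$$\nu=\xi'+q\xi'',\quad \sigma^2=\xi-\frac{q\xi'^2}\nu,\quad \kappa=\frac{\xi''}{\xi'}-\frac1q,\quad \omega=\xi'''-\kappa\xi'',\quad f_1=G+\frac{q\mu\xi'}\nu.$$

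Both $\sigma^2$ and $\omega$ are positive, by the Cauchy-Schwarz inequality. For a level $f$ put $u=(f-f_1)/\sigma^2$ and $B=q(\mu-u\xi')/\nu$, and define

$$\Sigma_*(q)=\frac12\Big[1+\log\frac q{\chi^2\xi'}+\chi^2\xi''-\frac{q\mu^2}\nu\Big],\qquad \Sigma(q,f)=\Sigma_*(q)-\frac{\sigma^2u^2}2, \tag{20}$$

$$\Lambda=\mu'-\frac{\kappa\mu}2-\frac{\omega(B+\chi)}2=\Lambda_0-\frac{\omega(B-\chi)}2,\qquad \Lambda_0=\frac{x\,(2-\kappa\chi)}{2\chi^2}. \tag{21}$$

Differentiating at fixed $f$ and eliminating $u$ gives

$$\partial_q\Sigma=(\chi-B)\mu'+\tfrac12(B^2-\chi^2)\xi'''-\tfrac12\kappa(1-B\mu+B^2\xi'').$$

Since $1-B\mu+B^2\xi''=(\chi-B)(1/\chi-B\xi'')$, this factorizes:

$$\partial_q\Sigma(q,f)=(\chi-B)\,\Lambda. \tag{22}$$

The quantity $B$ is the overlap of $m$ with the multiplier of the TAP equations, and $\chi$ is the fermionic propagator (10). So $B=\chi$ is the Ward identity of [5]. It is equivalent to $u=u_s(q)$, and to $f=f_s(q)$. The other factor, $\Lambda$, controls an isolated eigenvalue of the Hessian.

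**Lemma 3.** *Label each critical point by $(|m|^2,F(m))$.*

*(a) The mean number of critical points with label in a compact set $Q\subset[q_c,1)\times\mathbb R$ is at most $\exp N(\max_Q\Sigma+o(1))$.*

*(b) Let $q>q_c$ and $\Lambda(q,f)\ge0$. If $\Lambda>0$, take $\delta>0$ small enough and call a critical point regular if $\lambda_1\ge\delta$. If $\Lambda=0$, take any $\delta>0$ and call it regular if $|\lambda_1|\le\delta$ and $\lambda_2\ge\mu/2-\sqrt{\xi''}$. In a small enough neighbourhood of $(q,f)$, the mean number of irregular critical points is at most $e^{N(\Sigma(q,f)-c)}$.*

*(c) Suppose also that $\Sigma(q,f)>0$ and $\sigma|u|\le\ell$, for a suitable $\ell=\ell(\xi,q)>0$. Then for every $\eta>0$, every neighbourhood of $(q,f)$ w.h.p. contains at least $e^{N(\Sigma(q,f)-\eta)}$ states. The constant $\ell$ is uniform on compact families of $(\xi,q)$ of bounded degree with $\Sigma_*(q)\ge0$. These families may include $q=q_c$ and monomials of degree at least three.*

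*Proof.* We use the Kac-Rice formula [21], as in [9–11]. The gradient $\nabla H(m)$ has covariance $(\xi'I+\xi''mm^T)/N$. Given $\nabla H=\mu m$, the level is Gaussian with mean $f_1$ and variance $\sigma^2/N$. Given also $F=f$, the mean of $H(y)$ is $u\xi(y\cdot m)+(B/q)(y\cdot m)\xi'(y\cdot m)$.

In the decomposition $\mathbb Rm\oplus m^\perp$, the matrix $A$ then has three independent blocks. The radial entry has mean $q(2\mu'-\kappa\mu-\omega B)$ and variance $O(1/N)$. The off-diagonal column has independent centred entries of variance $q\omega/N$. The transverse block is $\mu I$ minus a GOE matrix with off-diagonal variance $\xi''/N$.

The logarithmic potential of the semicircle at $\mu$ is $\Omega=\frac12\chi^2\xi''-\log\chi$. For $a>0$, the function $\sum_i\log\max(|\lambda_i|,a)$ has bounded Lipschitz constant in the underlying standard Gaussians. Gaussian concentration, followed by $a\to0$, gives

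$$\mathbb E|\det A|^2\le e^{N(2\Omega+o(1))}, \tag{23}$$

uniformly on compact sets. The sphere of radius $\sqrt q$ contributes $(2\pi eq/N)^{N/2}$ to exponential order. Multiplying by the Gaussian densities gives (20), and proves (a).

Outside an event of conditional probability $e^{-cN}$, the matrix $A$ has bounded norm and two further properties hold to any fixed accuracy. The transverse block is bounded below by $\mu-2\sqrt{\xi''}$, and the Schur complement of that block equals

$$q(2\mu'-\kappa\mu-\omega B)-q\omega\chi=2q\Lambda.$$

Interlacing bounds $\lambda_2$ from below. Completing the square shows that $\lambda_1$ is bounded away from zero if $\Lambda>0$, and that $|\lambda_1|$ is at most the modulus of the Schur complement. Part (b) follows from (23) and the Cauchy-Schwarz inequality.

For (c) we may assume $\Lambda>0$, since $\Lambda$ increases strictly with $f$. Let $\mathcal X$ count the states with $s\ge\delta$ and label within $\eta'$ of $(q,f)$, and set $\mathcal X=0$ if the bound in Lemma 1(a) fails. For large $L$ that bound holds w.h.p. under the conditioning too. The description of $A$ therefore gives $\mathbb E\mathcal X\ge e^{N(\Sigma-o_{\eta'}(1))}$, where $o_{\eta'}(1)\to0$ as $\eta'\to0$.

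Consider two points $m=\sqrt q\,e$ and $m'=\sqrt q\,e'$, both with label $(q,f)$, where $e\cdot e'=t\in[0,1)$. Put

$$y=\frac{\xi'(qt)}{\xi'(q)},\qquad y'=\frac{dy}{dt},\qquad \alpha=\frac{q\xi''}{\xi'}>1,\qquad b^2=\frac{q\mu^2}{\xi'}.$$

The values and gradients at the two points are jointly non-degenerate, since $\xi$ contains two degrees, one of them at least three. Conditioning on them leaves the law of each Hessian on $\{e,e'\}^\perp$ unchanged, so (23) still holds. The Kac-Rice exponent of such pairs is thus at most

$$2\Sigma(q,f)-\frac12\log\frac{1-y^2}{1-t^2}+\frac{b^2}{\alpha+1}+\sigma^2u^2-\mathcal Q(t). \tag{24}$$

Here $N\mathcal Q(t)$ is the Gaussian cost of prescribing the two values and the four gradient components in the plane of $e,e'$. If a linear combination of these six variables has prescribed value $a$ and variance $v_0/N$, then $\mathcal Q\ge a-v_0/2$.

Take vectors $z,z'$ in that plane with $z\cdot e=z'\cdot e'=1$ and

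$$z\cdot e'=z'\cdot e=\frac{t-y}{1-ty+y'(1-t^2)}\in[0,t].$$

The variable $\mathcal L=(z\cdot\nabla H(m)+z'\cdot\nabla H(m'))/\sqrt{\xi'}$ has prescribed value $2b$ and variance $2(\alpha+v)/N$, where

$$v=\frac{1-y^2+y'(1-ty)}{1-ty+y'(1-t^2)}.$$

The residual $\hat H(m)=(H(m)-\xi'\,m\cdot\nabla H(m)/\nu)/\sigma$ has prescribed value $\sigma u$ and variance $1/N$, and is independent of $\nabla H(m)$. It is a normalized combination of the homogeneous components of $H$ at $m$, all of degree at least two. Its covariances with $\hat H(m')$ and with $\mathcal L$ are therefore at most $Ct^2/N$ in modulus, uniformly in $\sigma$. Testing with $b\mathcal L/(\alpha+v)+\sigma u(\hat H(m)+\hat H(m'))$ gives, for $\ell\le1$,

$$\mathcal Q(t)\ge\frac{b^2}{\alpha+v}+\sigma^2u^2-C\ell t^2. \tag{25}$$

We now need the inequality

$$\frac{2\alpha\log\alpha}{\alpha-1}\cdot\frac{v-1}{\alpha+v}\le\frac12\log\frac{1-y^2}{1-t^2}. \tag{26}$$

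It expresses the matching of moments at fixed radial derivative, which is due to Subag [10] for pure models and to Belius and Schmidt [12] for mixtures. We include a proof.

The case $t=0$ is trivial. Otherwise write $y=t^n$. Convexity of $\log y$ in $\log t$ gives $1<n\le\alpha$ and $y'\le nt^{n-1}$. The left side of (26) increases with $y'$, so we may take $y'=nt^{n-1}$. Then $v\le(1-ty)/(1-t^2)\le n$ and, with $t=e^{-a}$,

$$\frac{v-1}{n+v}=\frac{e^{-a}-e^{-na}}{2(\sinh na+n\sinh a)}\ge0.$$

The left side of (26) decreases in $\alpha$ for $\alpha\ge v$, because $1/\log\alpha-1/(\alpha-1)\le\frac12$. So we may take $\alpha=n$. Finally,

$$\log\frac{1-y^2}{1-t^2}=\int_a^{na}\frac{e^{-\vartheta}d\vartheta}{\sinh\vartheta}\ge\frac{e^{-a}-e^{-na}}{(n-1)a}\int_a^{na}\frac{d\vartheta}{\sinh\vartheta}\ge\frac{e^{-a}-e^{-na}}{n-1}\cdot\frac{2n\log n}{\sinh na+n\sinh a}.$$

The first inequality is Chebyshev's, for two decreasing functions. The second follows from Jensen's inequality in the variable $\log\vartheta$ and the convexity of $\sinh\vartheta/\vartheta$ in that variable. This proves (26).

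Let $\theta=b^2(\alpha-1)/(2\alpha(\alpha+1)\log\alpha)$. The bound $\log(1/a)\le(1/a-a)/2$, applied at $a=\chi^2\xi''\le1$, gives $\Sigma_*\le\frac12(1-\theta)\log\alpha$, strictly if $x>0$. At $x=0$ we have

$$\Sigma_*(q_c)=\frac12\log\alpha-\frac{\alpha-1}{\alpha+1}>0. \tag{27}$$

So $\theta<1$ whenever $\Sigma_*\ge0$. Also $t-y\ge ct(1-t)$, so the logarithm in (24) is at least $ct^2$. By (25) and (26), the exponent (24) is at most $2\Sigma-c(1-\theta)t^2+C\ell t^2$. This is at most $2\Sigma$ for small $\ell$, with the stated uniformity.

The sum of $e\cdot e'$ over all ordered pairs of counted states is non-negative. Hence a fraction at least $\eta'/2$ of these pairs has $t\ge-\eta'$. For small $\eta'$, distinct states have $t\le1-c$ by Lemma 2. By continuity of the pair exponent in $t$ and in the labels, and since $\Sigma>0$, we obtain $\mathbb E\mathcal X^2\le e^{N(2\Sigma+o_{\eta'}(1))}$.

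By the Paley-Zygmund inequality, the event $\mathcal X\ge\mathbb E\mathcal X/2$ has probability at least $e^{-No_{\eta'}(1)}$. By Gaussian isoperimetry, w.h.p. $g$ lies within $o_{\eta'}(1)\sqrt N$ of this event. Lemma 2 carries the counted states to $g$. Since $\delta$ does not depend on $\eta'$, taking $\eta'$ small proves (c). ∎

In the next theorem, "almost all" means w.h.p. all but an exponentially small fraction. We say that the states of a family *have exactly one zero mode* if there is $\delta_0>0$ such that, for every $\delta>0$, almost all of them have $\lambda_1\le\delta$ and $\lambda_2\ge\delta_0$. Put

$$S(f)=\max_{q_c\le q<1}\Sigma(q,f),\qquad f_{th}=f_s(q_c).$$

**Theorem 3.** *(i) If $\xi$ is not a monomial, then $N^{-1}\log\mathcal N(\mathbb R)\to\max_{[q_c,1)}\Sigma_*>0$ in probability, and the states have exactly one zero mode.*

*(ii) Let $\xi=\frac12\beta^2(t^p+\epsilon^2t^{p'})$, with $p\ge3$, $p'\ge2$ and $p'\ne p$. Suppose that the pure model is below its dynamical temperature, that is, $\frac12\beta^2p\,t^{p-2}(1-t)>1$ for some $t\in(0,1)$. There is $a>0$ such that the following holds for all small $\epsilon>0$.*

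*The function $S$ is positive on $[f_{th}-a\epsilon,f_{th}+a]$, and attains its maximum in $(f_{th}-a\epsilon,f_{th})$. Let $J\subset[f_{th}-a\epsilon,\infty)$ be a compact interval of positive length which avoids $f_{th}$ and on which $S>0$. Then $N^{-1}\log\mathcal N(J)\to\max_JS$ in probability. Moreover:*

- *If $J$ lies above $f_{th}$ (low free energy), the maximizing $q$ satisfies $B=\chi$, and almost all states with level in $J$ are $\delta$-stable for some $\delta>0$.*
- *If $J$ lies below $f_{th}$ (high free energy), the maximizing $q$ satisfies $B>\chi$, and the states with level in $J$ have exactly one zero mode.*

*Proof.* By Lemma 1(a), w.h.p. all labels lie in a fixed compact set.

(i) At $u=0$ we have $B-\chi=(q/\chi-\chi\xi')/\nu>0$ for $q\ge q_c$. So (22) gives $\Sigma_*'(q_c)=\omega(B-\chi)^2/2>0$. Also $\Sigma_*\to-\infty$ as $q\to1$. The finitely many maximizers of $\Sigma_*$ are therefore interior, and at each of them $\Lambda=0$. The maximum is positive by (27). Now apply Lemma 3.

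(ii) At $\epsilon=0$, the point $q_c$ is a simple zero of $x$, and $\chi<2/p$ for $q\ge q_c$. Thus $\Lambda_0$ has a simple zero at $q_c$ and is positive beyond it. The assumption on $\beta$ says that $\xi'(t)-t/(1-t)$ is positive at its local maximum $q_c$, that is, $u_s(q_c)<1$.

These facts persist for small $\epsilon$ on $[q_c,\bar q]$, where $\bar q<1$ is fixed so that $\Sigma_*<0$ beyond it. On this interval $\sigma^2/\epsilon^2$ and $\omega/\epsilon^2$ converge smoothly to positive limits. Differentiating (18),

$$f_s'=\frac x{\chi^2}\Big(\frac\xi{q\xi'}-\frac\chi2\Big)+\frac{\nu\sigma^2(1-u_s)}{q\xi'}.$$

Near $q_c$ the first term is non-negative and the second is positive. Away from $q_c$ the first is positive and dominates. So $f_s$ increases strictly on $[q_c,\bar q]$.

We have $B-\chi=q\xi'(f_s-f)/(\nu\sigma^2)$. Hence $\Lambda=0$ exactly when

$$f=f_b(q):=f_s(q)-\frac{2\nu\sigma^2}{\omega q\xi'}\Lambda_0(q).$$

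The function $f_b$ equals $f_{th}$ at $q_c$, and decreases strictly on a neighbourhood of $q_c$ whose size does not depend on $\epsilon$.

Let $S(f)>0$ and $f\ne f_{th}$. Then $\partial_q\Sigma(q_c,f)=\omega(B-\chi)^2/2>0$, so any maximizing $q$ is interior. By (22), either $f=f_s(q)$ or $f=f_b(q)$. In the first case $f>f_{th}$, $B=\chi$ and $\Lambda=\Lambda_0>0$. In the second case, $\Sigma>0$ gives $f-f_1(q)=O(\epsilon)$, while $f_s-f_1=\sigma^2u_s=O(\epsilon^2)$. So $\Lambda_0=O(\epsilon)$ and $q-q_c=O(\epsilon)$. It follows that $f<f_{th}$, $B>\chi$ and $\Lambda=0$.

It remains to check the hypotheses of Lemma 3(c). On the first branch $\sigma u=O(\epsilon)$. For $f\in[f_{th}-a\epsilon,f_{th}]$ we have

$$S(f)\ge\Sigma(q_c,f)\ge\Sigma_*(q_c)-Ca^2-O(\epsilon).$$

On the second branch this gives $\sigma^2u^2\le Ca^2+O(\epsilon)$. For small $a$, therefore, $\sigma|u|\le\ell$ on both branches. The same bounds and (27) show that $S>0$ on the stated interval. Lemma 3 now gives the counts and the spectra.

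Finally, at the maximum of $S$ we have $u=\Lambda=0$ by part (i). So $\Lambda_0=O(\epsilon^2)$, and the level $f_b(q)$ lies below $f_{th}$ by $O(\epsilon^2)$. ∎

Part (i) applies to every non-quadratic model of Theorem 2(i). By Lemma 3(c), these models have positive complexity on a whole interval of levels.

We come to the connection with the statics. Let $f_0$ be the equilibrium level, that is, the limit of $N^{-1}\log\int e^{NH}$, the integral being over the uniform probability measure on the sphere. Let $\zeta$ be the Parisi measure and $q_P<1$ the top of its support, and put

$$\phi_*(t)=\int_t^1\zeta([0,t'])\,dt',\qquad \Gamma''=\xi''-\phi_*^{-2},\qquad \Gamma(0)=\Gamma'(0)=0.$$

The Crisanti-Sommers formula and its optimality condition [20] state that $\zeta$ is supported on the maximizers of $\Gamma$, and that

$$f_0=G(q)+P_{0,q}(\phi_*)\qquad\text{for all }q\in[q_P,1). \tag{28}$$

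**Theorem 4.** *(i) Suppose that $q_P=q_c$ is an accumulation point of the support of $\zeta$, and that $(\xi'')^{-1/2}$ is concave near $q_c$. Then $[f_0-\eta_0,\infty)$ is marginal for some $\eta_0>0$.*

*(ii) Suppose that $\xi$ is even and $q_P>q_c$. Then there are $\eta_0,\delta>0$ such that w.h.p. every state of level at least $f_0-\eta_0$ is $\delta$-stable. For every $\eta>0$ there is $c>0$ such that w.h.p. $\mathcal N([f_0-\eta,\infty))\ge e^{cN}$.*

These are the statements $\Delta=0$ and $\Delta>0$ of [5]. Only the top of the Parisi measure enters, so any structure is allowed at smaller overlaps.

*Proof of (i).* By Theorem 1, it suffices to exclude Ward levels $f_j$ with $\liminf f_j\ge f_0$. Let $(r_j,q_j,u_j)$ be their triples. From (5)–(7) and (28),

$$0\le P_{r_j,q_j}(\phi_*)-U_j\le f_0-f_j. \tag{29}$$

The $q_j$ stay away from $1$, since $G\to-\infty$ there. Pass to a subsequence with $r_j\to r$ and $q_j\to q\ge q_c$.

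The case $r=q=q_c$ is excluded by (19). If $r=q>q_c$, the equation in (6) gives $\phi_j(r_j)\to1/(\chi\xi''(q))$. Hence $U_j/(q_j-r_j)\to\mu/2>\sqrt{\xi''(q)}$. But a constant test function in (5) gives $\limsup\mathcal E(r_j,q_j)/(q_j-r_j)\le\sqrt{\xi''(q)}$, which contradicts (6).

So $r<q$. Then $u_j\to u\ge0$ by the equation in (6), and the limiting $\phi$ and $U$ satisfy $U=P_{r,q}(\phi_*)$ by (29). We also have $U\le P_{r,q}(\psi)$ for

$$\psi=(1+a_1)\phi_*+a_2+a_3(1-t),\qquad |a_1|,|a_2|\text{ small},\quad a_3\ge0.$$

The first variations give $\int\Gamma''=\int\Gamma''\phi_*=0$ and $\int\Gamma''\phi\ge0$, with all integrals over $[r,q]$. In particular $\int(\phi_*^{-2}-\phi^{-2})=0$ and $U=\int1/\phi_*$. Therefore

$$0=\int\Big(\xi''\phi-\frac1{\phi_*}\Big)\ge\int\frac{\phi-\phi_*}{\phi_*^2}\ge\frac12\int\phi_*\big(\phi_*^{-2}-\phi^{-2}\big)\ge0.$$

The middle inequality is $2z+z^{-2}\ge3$ at $z=\phi/\phi_*$. For the last one, note that $\phi-\phi_*$ is convex and vanishes at $q$. So $\phi_*^{-2}-\phi^{-2}$ is first non-negative and then non-positive. Its integral is zero, and $\phi_*$ is non-increasing.

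Equality forces $\phi_*=\phi$ on $[r,q]$. Thus $\phi_*$ is affine there, and $\zeta((r,q))=0$. Since the support accumulates at $q_c$ from the left, we must have $r\ge q_c$. But then $\Gamma''<0$ on $(r,q)$, contradicting $\int\Gamma''=0$. ∎

*Proof of (ii).* We have $\Gamma'(q_P)=0$ and $\Gamma''(q_P)<0$, so $q_P$ is an isolated atom of $\zeta$. We first show that

$$G(q)+\mathcal E(0,q)\le f_0-c(q-q_P)^2\quad\text{on }[q_c,1),\qquad\text{with equality at }q_P. \tag{30}$$

For admissible $\psi$ on $[0,q_P]$, write $-\psi'(t)=\varrho([0,t])$ with $\varrho$ a positive measure. Integration by parts gives

$$\int_0^{q_P}\Gamma''\psi=\int\big(\Gamma(q_P)-\Gamma\big)\,d\varrho\ge0,$$

with equality for $\psi=\phi_*$. By convexity, $\phi_*$ minimizes $P_{0,q_P}$. This gives the equality in (30).

For $q>q_P$ away from $1$, test with $\phi_*$ plus a small positive constant and use $\Gamma'(q)\le-c(q-q_P)$. Near $1$, use $G\to-\infty$. For $q_c\le q<q_P$,

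$$f_0-G(q)-P_{0,q}(\phi_*)=\frac12\int_q^{q_P}(1-t-\phi_*)\Big(\frac1{(1-t)\phi_*}-\xi''\Big)dt.$$

The two factors are at least $\zeta(\{q_P\})(q_P-t)$ and $x(t)/(1-t)^2$. This proves (30).

By (8), w.h.p. $F(m)\le f_0-c(|m|^2-q_P)^2+o(1)$ on $|m|^2\ge q_c$. The maximum of $F$ over this region is $f_0+o(1)$. It is attained in the interior, hence at a state.

We use the following result of Sellke [13, Corollary 1.4]. Suppose that an even model has a zero-temperature minimizer $\psi$ with $\psi(1)\ne\xi''(1)^{-1/2}$. Then w.h.p. its spherical Hessian is at most $-c$ at every point whose energy is close enough to the maximum. This applies to the sphere of radius $\sqrt{q_P}$, because the minimizer there is a rescaling of $\phi_*$ and $x(q_P)>0$.

A state $m$ of level at least $f_0-\eta_0$ has $|q-q_P|\le C\sqrt{\eta_0}$. Its projection on that sphere is within $C\sqrt{\eta_0}$ of the maximal energy. For small $\eta_0$, Lemma 1(a) therefore gives $A\ge c$ on $m^\perp$.

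Suppose that $A$ has a unit eigenvector $v$ with eigenvalue below $\delta$. For small $\delta$ it must satisfy $|v\cdot m|\ge c$. For small $t>0$, one of the two points $m\pm tv$ has squared norm at distance at least $ct$ from $q_P$. At that point,

$$f_0-\eta_0-\delta t^2-Ct^3\le F(m\pm tv)\le f_0-ct^2+o(1).$$

This is impossible if we choose first $t$, and then $\delta$ and $\eta_0$, small enough. So all these states are $\delta$-stable.

Finally, suppose that $\mathcal N([f_0-\eta,\infty))\le e^{\varepsilon N}$ with probability bounded below along a sequence of $N$. Repeat Steps 1 and 3 of the proof of Theorem 1 with $\Theta=0$, $\tau=0$ and $n=1$, replacing $s$ by $\min\{s,F-f_0+\eta\}$. For small $\delta_1$ the maximizing state has $h=1$. Thus $Z\ge1$, and the last bound of (11) holds.

Equation (13), with $T=1$ and $k=t\xi'(t)$, now gives $\mathbf E[q/\chi-\chi\xi'(q)]\le C\varepsilon+o(1)$. But $q/\chi-\chi\xi'(q)\ge q\,x(q)/\chi\ge c$ on states with $h>0$. For small $\varepsilon$ this is a contradiction. ∎

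We have shown that stable states cannot dominate the quenched count of a spherical spin-glass without obeying the Ward identities. In the concave FRSB models these identities require more energy than a cluster of states can supply, and marginal states prevail wherever the complexity is positive. In the weakly perturbed $p$-spin model the identities hold at low free energy and fail beyond a threshold, where a single zero mode appears.

Several questions remain. Theorem 1 gives a necessary condition for a stable phase, and we do not claim that it is sufficient. In FRSB models we have not proved that the complexity is positive at every level up to $f_0$. The uniqueness of the zero mode is proved only in the cases of Theorem 3. Theorem 4 leaves out $q_P<q_c$, the degenerate cases with $q_P=q_c$, and odd interactions in part (ii). Barriers, dynamics and Ising spins are not treated.

**References**

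[1] A. Crisanti, L. Leuzzi, G. Parisi and T. Rizzo, arXiv:cond-mat/0307082 and arXiv:cond-mat/0309256.

[2] T. Aspelmeier, A. J. Bray and M. A. Moore, Phys. Rev. Lett. **92**, 087203 (2004).

[3] G. Parisi and T. Rizzo, J. Phys. A **37**, 7979 (2004).

[4] M. Müller, L. Leuzzi and A. Crisanti, Phys. Rev. B **74**, 134431 (2006).

[5] A. Annibale, G. Gualdi and A. Cavagna, *Coexistence of supersymmetric and supersymmetry-breaking states in spherical spin-glasses*, arXiv:cond-mat/0406466.

[6] A. Montanari and F. Ricci-Tersenghi, Eur. Phys. J. B **33**, 339 (2003).

[7] T. de Chirico and L. Leuzzi, arXiv:2609.04006 and arXiv:2612.23434.

[8] J. Kent-Dobias and J. Kurchan, arXiv:2207.06161.

[9] A. Auffinger and G. Ben Arous, Ann. Probab. **41**, 4214 (2013).

[10] E. Subag, Ann. Probab. **45**, 3385 (2017).

[11] G. Ben Arous, E. Subag and O. Zeitouni, arXiv:1804.10573.

[12] D. Belius and M. A. Schmidt, *Complexity of local maxima of given radial derivative for mixed $p$-spin Hamiltonians*, preprint (2022).

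[13] M. Sellke, *On marginal stability in low temperature spherical spin glasses*, arXiv:2409.15728.

[14] J. Boursier, arXiv:2604.20660 and arXiv:2607.29330.

[15] Y. R. Pei, arXiv:2610.06490.

[16] W.-K. Chen and A. Sen, Commun. Math. Phys. **350**, 129 (2017); A. Jagannath and I. Tobasco, Commun. Math. Phys. **352**, 979 (2017).

[17] E. Subag, *Free energy landscapes in spherical spin glasses*, Duke Math. J. **173** (2024).

[18] A. Guionnet and O. Zeitouni, Electron. Commun. Probab. **5**, 119 (2000). The uniform version is used in E. Subag, Comm. Pure Appl. Math. **74**, 1021 (2021).

[19] R. Eldan, Probab. Theory Relat. Fields **176**, 737 (2020); A. El Alaoui and A. Montanari, IEEE Trans. Inf. Theory **68**, 7423 (2022).

[20] M. Talagrand, Probab. Theory Relat. Fields **134**, 339 (2006); W.-K. Chen, Electron. J. Probab. **18**, no. 94 (2013).

[21] R. J. Adler and J. E. Taylor, *Random Fields and Geometry* (Springer, 2007).
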